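\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat\theta}

\title{The Limits of Variance Calibration in Error Covariance Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonparametric regression with correlated errors, Liu and Kong choose the bandwidth of a covariance function estimator by variance calibration, which compares the smoothed covariance at the origin with a variance estimate. We determine, up to constants, how well this or any other rule can estimate the covariance at one lag. We use their shrinking-range model and fourth-moment condition, with an integrable isotropic covariance and a smooth mean and design density. We add a nugget that lies in a known interval of length $\eta$, whose upper end is bounded away from zero. Every estimator is then matched, simultaneously on all classes defined by a bound on the spectral tail, by a member of a one-parameter family of calibrated estimators. If $\eta=0$, one member is minimax on all these classes, without the usual logarithmic cost of pointwise adaptation. If $\eta$ is of order one, no estimator improves on a deterministic bandwidth, and adaptation costs a power of $n$. That lower bound uses non-normal errors. For normal errors as well, we find the exact order of $\eta$ up to which adaptation over a nonparametric range of smoothness is free.
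\end{abstract}

\section{Introduction}

Let the pairs $(X_i,Y_i)$ follow the regression model
\begin{equation}\label{model}
Y_i=\mu(X_i)+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where $\mu$ is unknown and the $X_i$ are independent with an unknown density $f$ on $[0,1]^D$. Fix a known $0<\alpha\le1$, and put $N=n^\alpha$ and $U_i=N^{1/D}X_i$. Given the design $\X=(X_1,\ldots,X_n)$, the errors have mean zero and covariance matrix
\begin{equation}\label{cov}
\Sigma_{ij}=C(\|U_i-U_j\|)+\nu\,1\{i=j\}.
\end{equation}
Here $N$ is an effective sample size, $\nu\ge0$ is the nugget, and $\sigma^2=C(0)+\nu$ is the error variance. We wish to estimate $C(t)$ at a fixed lag $t>0$.

Kernel estimators of a covariance function from irregularly placed observations were studied by Hall, Fisher and Hoffmann \cite{HFH} and Hall and Patil \cite{HP}. Other approaches use splines \cite{CLW} or Bernstein polynomials \cite{WG}; see the review \cite{BO}. Adaptive bandwidths are available when independent curves are observed \cite{GKP}.

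Liu and Kong \cite{LK} treat \eqref{model}--\eqref{cov} with $\nu=0$ and a twice differentiable $C$. They do not assume normality, only that the fourth moments of the errors factor as normal ones do. With the bandwidth $b$ measured on the scale of the $U_i$, their error bound is
\begin{equation}\label{LKrate}
O_p\{N^{-4/(D+4)}+b^2+(Nb)^{-1/2}\}.
\end{equation}
Their variance-calibration procedure takes the largest $b$ for which the estimate at lag zero is close to a separate estimate of $\sigma^2$. They argue for its consistency, and list a rigorous treatment of the bandwidth choice as future work.

General theory suggests that any such rule should lose a logarithmic factor when the smoothness is unknown \cite{Lep,BL}. The loss can be avoided under shape constraints such as monotonicity and convexity, where the bias can be bounded from the data \cite{KL,CLX,CL}. Positive semidefiniteness and a known trace play a similar role in the confidence sets of Carpentier et al.\ \cite{CEGN} for quantum states. To our knowledge, the corresponding question for the pointwise risk in \eqref{model}--\eqref{cov} has not been answered.

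Our main result is a lower bound for all estimators, together with a form of calibration that attains it. Suppose that $\nu$ lies in a known interval of length $\eta$ whose upper end is bounded away from zero, and measure smoothness by the tail of the spectral measure. Under assumptions B1--B4 below, Theorems \ref{upper} and \ref{lower} give, up to constants, all combinations of worst-case risks that one estimator can achieve on the different smoothness classes. Neither extreme agrees with the logarithmic prediction. For $\eta=0$ adaptation is free. For $\eta$ of order one, no use of the data does better than a deterministic bandwidth.

The second conclusion relies on non-normal errors allowed by the fourth-moment condition. We show, however, that the threshold on $\eta$ for free adaptation is the same when the errors are normal. The construction also applies without a nugget when $\alpha=1$. For $D=2,3$ it then shows that the trade-off between the last two terms of \eqref{LKrate} binds every estimator.

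Section \ref{sec:cal} gives the calibrated estimators, and Section \ref{sec:low} the lower bounds. Section \ref{sec:app} treats errors without a nugget, and Section \ref{sec:dis} lists what remains open. All proofs are in the Appendix.

\section{Estimation by Variance Calibration}\label{sec:cal}

\subsection{Method and theoretical properties}

Fix $M\ge1$ and put $k=\lfloor D/2\rfloor+1$. We make the following assumptions.
\begin{description}
\item[B1:] $M^{-1}\le f\le M$. The partial derivatives of $\mu$ of orders $0,\ldots,k$, and those of $f$ of orders up to $\lceil D/4\rceil$, are continuous and bounded by $M$.
\item[B2:] The function $C(\|u\|)$ is continuous and positive definite on $\mathbb R^D$, with $C(0)\le M$ and $\int|C(\|u\|)|\,du\le M$.
\item[B3:] $\mathrm{Cov}(\eps_i\eps_j,\eps_l\eps_m\mid\X)=\Sigma_{il}\Sigma_{jm}+\Sigma_{im}\Sigma_{jl}$ for all $i,j,l,m$.
\item[B4:] $\bar\nu-\eta\le\nu\le\bar\nu$, where $0\le\eta\le\bar\nu\le M$ are given and may depend on $n$.
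\end{description}
B2 corresponds to the integrability in assumption A1 of \cite{LK}. B3 is their A3, taken conditionally on the whole design. Their A1 and A2 allow a component of negligible range, which acts as a nugget, while their A4 excludes it. B1 asks for more smoothness of $f$ than they do, and for more smoothness of $\mu$ when $D\ge4$.

We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $c$ depends only on $D,\alpha,M,t$ and fixed auxiliary functions. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities.

By Bochner's theorem, $C(\|u\|)=\int e^{i\omega^Tu}F(d\omega)$ for a finite measure $F$. A \emph{tail bound} is a nonincreasing function $T:[1,\infty)\to[0,M]$. Let $\mathcal P(T)$ consist of the models that satisfy B1--B4 and
\[
F(\|\omega\|>x)\le T(x)\qquad\text{for all }x\ge1.
\]
With $\rms(\xi)=(\E\xi^2)^{1/2}$, the risk of an estimator $\hth$ is
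\[
R(\hth,T)=\sup_{\mathcal P(T)}\rms\{\hth-C(t)\}.
\]
We write $R^G(\hth,T)$ when the supremum is restricted to conditionally normal errors. Put
\[
\kappa=\frac{D-1}2,\qquad \tau=\frac{N^{1/2}}n,\qquad \lambda_0=\Big(\frac nN\Big)^2,\qquad
\psi(T)=\inf_{x\ge\lambda_0}\{\tau x^{1/2}+x^{-\kappa}T(x)\}.
\]
Note that $\tau\lambda_0^{1/2}=N^{-1/2}$. For the smoothness class given by $T_s(x)=Mx^{-s}$, the two terms balance at $x_s=\tau^{-2/(2s+D)}$. Hence, uniformly in $s>0$,
\begin{equation}\label{psis}
\psi(T_s)\asymp N^{-1/2}+\tau x_s^{1/2}=N^{-1/2}+\tau^{1-1/(2s+D)}.
\end{equation}

Let $d\vartheta$ be the uniform probability measure on the unit sphere, and let $\Omega(y)=\int\cos(y\vartheta_1)\,d\vartheta$. This is the Bessel function in Schoenberg's representation of isotropic covariances \cite{Sch}, and
\begin{equation}\label{bessel}
\Omega(y)=c_Dy^{-\kappa}\{\cos(y-\kappa\pi/2)+O(1/y)\},\qquad y\to\infty,
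\end{equation}
with $c_D>0$. Thus $\bar\Omega(y)=\sup_{y'\ge y}|\Omega(y')|\lesssim(1+y)^{-\kappa}$.

Fix a smooth radial $\chi:\mathbb R^D\to[0,1]$ that equals 1 for $\|\omega\|\le2$ and 0 for $\|\omega\|\ge3$. Let $K$ be the flat-top kernel \cite{PR} with Fourier transform $\chi$, and set
\[
K_{b,r}(u)=b^{-D}\int K\{(u-r\vartheta)/b\}\,d\vartheta .
\]
The Fourier transform of $K_{b,r}$ is $\chi(b\omega)\Omega(r\|\omega\|)$. Fix also a smooth taper $w\not\equiv0$ with values in $[0,1]$ and compact support in $(0,1)^D$. For $y\in\mathbb R^n$, define
\[
S_{b,r}(y)=\frac N{n(n-1)}\sum_{i\ne j}w(X_i)w(X_j)K_{b,r}(U_i-U_j)y_iy_j .
\]

Smoothing with this kernel removes a nonnegative part of the spectral measure. The mass removed equals the bias at lag zero, and it also bounds the bias at lag $t$. The discrepancy used by Liu and Kong therefore estimates a bias bound. The following procedure uses it in that way. Its parameter $\lambda\in[\lambda_0,\tau^{-2}]$ is the reciprocal of the largest bandwidth considered.

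\begin{description}
\item[Step 1:] Divide $[0,1]^D$ into cubes of side $h=1/\lceil N^{1/(2k+D)}\rceil$, and fit a polynomial of degree $k-1$ in each by least squares. Let $\widehat\eps$ be the residual vector and $\widehat\sigma^2=\|\widehat\eps\|^2/n$.
\item[Step 2:] With $\mathbf 1=(1,\ldots,1)^T$ and $a_0=(2M^2)^{-1}\int w^2$, put
\[
\widehat C_b(r)=S_{b,r}(\widehat\eps)\big/\max\{S_{1,r}(\mathbf 1),a_0\},\qquad r\in\{0,t\}.
\]
\item[Step 3:] For $j=0,\ldots,J=\lceil\log_2N\rceil$, let $b_j=2^{-j}/\lambda$. Let $I_j$ be the closed interval with centre $\widehat C_{b_j}(t)$ and half-length
\[
2\bar\Omega(t/b_j)\,\{\widehat\sigma^2-\bar\nu-\widehat C_{b_j}(0)\}_+ .
\]
\item[Step 4:] Start at the centre of $I_J$. For $j=J-1,\ldots,0$, move to the nearest point of $I_j$. Call the final point $\hth_\lambda$.
\end{description}
Step 4 is related to the rule of intersecting confidence intervals \cite{GN} and to the shape-constrained procedures in \cite{KL,CL}. Our intervals allow for bias only, so the noise level need not be known.

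\begin{theorem}\label{upper}
Under B1--B4, for every $\lambda\in[\lambda_0,\tau^{-2}]$ and every tail bound $T$,
\[
R(\hth_\lambda,T)\lesssim\Psi_\lambda(T):=\psi(T)+\tau\lambda^{1/2}+\lambda^{-\kappa}\min\{\eta,T(\lambda)\}.
\]
The estimator with deterministic bandwidth $1/\lambda$ satisfies
$R\{\widehat C_{1/\lambda}(t),T\}\lesssim\tau\lambda^{1/2}+\lambda^{-\kappa}T(\lambda)$.
\end{theorem}

The first term of $\Psi_\lambda$ is the error at the best bandwidth for $T$. The second is the noise at the largest bandwidth. The third is the part of the bias at that bandwidth which calibration can mistake for nugget.

\subsection{Practical issues}

The procedure needs neither $T$ nor a tolerance for the discrepancy, and $M$ enters only through the safeguard $a_0$. If the nugget is known, one takes $\lambda=\lambda_0$ and obtains the risk bound $\psi(T)$ for every $T$. This includes the case $\nu=0$ of \cite{LK}.

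For example, suppose that $C$ has a bounded derivative. The truncation inequality for characteristic functions gives $F(\|\omega\|>x)=O(1/x)$, so \eqref{psis} applies with $s=1$. With a known nugget, the error is then $O(N^{-1/2})$ whenever $\alpha\le(2D+2)/(2D+3)$. The bound \eqref{LKrate} is never smaller in order than $N^{-2/5}$.

\section{Lower Bounds for Estimation of the Covariance Function}\label{sec:low}

The next theorem shows that, up to constants, nothing can be gained by leaving the family $\{\hth_\lambda\}$.

\begin{theorem}\label{lower}
Assume B1--B4 with $\bar\nu\ge1/M$. Every estimator $\hth$ satisfies $R^G(\hth,T)\gtrsim\psi(T)$ for all tail bounds $T$. Moreover, for every $\hth$ there is a $\lambda\in[\lambda_0,\tau^{-2}]$ such that
\[
R(\hth,T)\gtrsim\Psi_\lambda(T)\gtrsim R(\hth_\lambda,T)\qquad\text{for all tail bounds }T.
\]
\end{theorem}

The same $\lambda$ serves for all $T$, and the constants do not depend on $\eta$. If $\eta\ge1/M$, then $\Psi_\lambda(T)\asymp\tau\lambda^{1/2}+\lambda^{-\kappa}T(\lambda)$. The two extreme cases are therefore as follows.

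\begin{corollary}
Assume the conditions of Theorem \ref{lower}.
\begin{enumerate}
\item[(i)] If $\eta=0$, then $\hth_{\lambda_0}$ attains the minimax rate $\psi(T)$ for every $T$.
\item[(ii)] If $\eta\ge1/M$, then for every estimator $\hth$ there is a deterministic bandwidth $b$ such that $R\{\widehat C_b(t),T\}\lesssim R(\hth,T)$ for every $T$.
\end{enumerate}
\end{corollary}

To illustrate, take $D=2$ and $\alpha=1$. The minimax rates for $T_1$ and $T_3$ are $n^{-3/8}$ and $n^{-7/16}$, whatever the value of $\eta$. Among estimators that attain the second rate, the best possible risk for $T_1$ has order
\[
n^{-3/8}+n^{-1/16}\min(\eta,n^{-1/8}).
\]
An unknown nugget thus halves the exponent, from $3/8$ to $3/16$.

The reason is that an error law can satisfy B3 for one covariance matrix and yet, with a polynomially small probability, produce a whole sample from a different one. For matrices $\Sigma_0\succ0$ and $\Sigma_1\succeq0$, define the Frobenius distance
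\begin{equation}\label{Z}
Z=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F .
\end{equation}

\begin{proposition}\label{hide}
If $0<p\le\{20(1+Z^2)\}^{-1}$, there is a law $Q$ on $\mathbb R^n$ such that $(1-p)Q+p\,\mathcal N(0,\Sigma_1)$ has the same moments of orders one to four as $\mathcal N(0,\Sigma_0)$.
\end{proposition}

This is a covariance analogue of a known feature of limited independence, under which a rare event can be about as likely as moment inequalities permit \cite{BGP}. Our law depends on the whole design, as B3 allows. We do not claim that it arises by sampling a fixed random field. The threshold for free adaptation does not depend on such laws.

\begin{theorem}\label{threshold}
Assume the conditions of Theorem \ref{lower}. Fix $0<s_1<s_2$ with $x_{s_2}\ge\lambda_0$, which always holds if $\alpha=1$. The following statements are equivalent as $n\to\infty$.
\begin{enumerate}
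\item[(a)] Some sequence of estimators has $\sup_{s_1\le s\le s_2}R(\hth,T_s)/\psi(T_s)=O(1)$.
\item[(b)] Some sequence of estimators has $\sup_{s_1\le s\le s_2}R^G(\hth,T_s)/\psi(T_s)=O(1)$.
\item[(c)] $\eta=O\big(n^{-(2-\alpha)s_2/(2s_2+D)}\big)$.
\end{enumerate}
If $\eta\ge1/M$ and $R^G(\hth,T_{s_2})=O\{\psi(T_{s_2})\}$, then, for some $c>0$ and all large $n$,
\[
R^G(\hth,T_{s_1})\ge c\,(\tau\sqrt{\log n})^{1-1/(2s_1+D)}.
\]
\end{theorem}

The last assertion is Lepski's logarithmic loss \cite{Lep} in the present model. Positive definiteness alone does not remove it.

\section{Application to Errors Without a Nugget}\label{sec:app}

The simulations in \cite{LK} use $\alpha=1$, $\nu=0$ and $D=2,3$, and include the exponential covariance. Theorem \ref{upper} covers this setting, but Theorem \ref{lower} does not, so we give a separate bound.

Let $C_0$ be the Mat\'ern covariance with spectral density $c_0(1+\|\omega\|^2)^{-(D+s)/2}$, where $c_0>0$ is a sufficiently small constant. For $s=1$ it is a multiple of $e^{-r}$. Let $R_0(\hth)$ be the largest root mean squared error over the models satisfying B1--B4 with $C=C_0$. Define $R_{\mathcal A}(\hth)$ in the same way for the class $\mathcal A$ of models with $|C'|,|C''|\le M$. This class is a uniform version of assumption A4 of \cite{LK}.

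\begin{theorem}\label{nonugget}
Let $\alpha=1$, $\bar\nu=0$ and $0<s<D$. With constants that also depend on $s$ and $c_0$, every estimator satisfies
\begin{equation}\label{nn1}
R(\hth,T_s)\gtrsim\{1+nR_0(\hth)^2\}^{-s-\kappa}.
\end{equation}
In particular, $\hth_{\lambda_0}$ attains the minimax rate $\psi(T_s)$ for each $s\in(0,D)$. If $s=1$ and $D\in\{2,3\}$, then also
\begin{equation}\label{nn2}
R_{\mathcal A}(\hth)\gtrsim\{1+nR_0(\hth)^2\}^{-2}.
\end{equation}
\end{theorem}

By \eqref{nn2}, an estimator with error at most $(nb)^{-1/2}$ at the exponential covariance, for some $b\le1$, has error of order at least $b^2$ somewhere in $\mathcal A$. These are the last two terms of \eqref{LKrate}.

For $D=3$, calibration attains the resulting rate $n^{-2/5}$ on $\mathcal A$. For $D=2$, Theorem \ref{upper} guarantees only $n^{-3/8}$ on $\mathcal A$, and \eqref{nn1} shows that a choice has to be made. Any estimator with risk $O(n^{-2/5})$ on $\mathcal A$ has risk of order at least $n^{-3/10}$ on $\mathcal P(T_1)$, where the minimax rate is $n^{-3/8}$.

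\section{Discussion}\label{sec:dis}

Under the conditions of Theorem \ref{lower}, the whole advantage of a data-driven rule over a deterministic bandwidth comes from information about the nugget, and variance calibration recovers all of it up to constants.

Three questions remain. First, for normal errors and $\eta$ above the threshold of Theorem \ref{threshold}, we have not proved a matching upper bound. Second, our lower bounds without a nugget require $\alpha=1$ and $s<D$, and we do not claim that $\psi(T_s)$ is optimal in the other cases. Third, the results concern rates. We have not studied finite-sample performance, and $\hth_\lambda$ need not be positive definite as a function of the lag.

\appendix
\section{Proof of the Upper Bound}

Extend $g=wf$ by zero and put $A(u)=\int g(y)g(y+N^{-1/D}u)\,dy$. Let $\bar A(r)=\int A(r\vartheta)\,d\vartheta$. We have $2a_0\le A(0)\le M^2$. Since $g$ is Lipschitz, $\bar A(t)\ge A(0)/2$ for $n\ge n_0$. A change of variables gives
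\begin{equation}\label{means}
\E S_{b,r}(\eps)=\int K_{b,r}(u)C(\|u\|)A(u)\,du,\qquad \E S_{b,r}(\mathbf 1)=\int K_{b,r}(u)A(u)\,du.
\end{equation}
Define $C_b(r)=\E S_{b,r}(\eps)/\bar A(r)$ and $d_b=C(0)-C_b(0)$.

\begin{lemma}\label{bias}
For $0<b\le1$ and every model in $\mathcal P(T)$,
\[
0\le d_b\le T(1/b)+cN^{-1/2},\qquad |C(t)-C_b(t)|\le2\bar\Omega(t/b)\,d_b .
\]
Also, $|\E S_{1,r}(\mathbf 1)-\bar A(r)|\lesssim N^{-1/2}$.
\end{lemma}

\begin{proof}
The function $A$ is positive definite. Its spectral measure $G$ is the image of $(2\pi)^{-D}|\widehat g(\xi)|^2d\xi$ under $\xi\mapsto N^{-1/D}\xi$. By B1 and Plancherel's identity,
\[
G(\|\omega\|>1)\lesssim N^{-2\lceil D/4\rceil/D}\le N^{-1/2}.
\]
The last assertion follows, because $\bar A(r)-\E S_{1,r}(\mathbf 1)=\int\{1-\chi(\omega)\}\Omega(r\|\omega\|)\,G(d\omega)$. The product $CA$ has spectral measure $F*G$, so \eqref{means} also gives
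\[
\bar A(r)\{C(r)-C_b(r)\}=\int\{1-\chi(b\omega)\}\,\Omega(r\|\omega\|)\,(F*G)(d\omega).
\]
For $r=0$, the right side is nonnegative and at most
\[
(F*G)(\|\omega\|>2/b)\le A(0)T(1/b)+C(0)G(\|\omega\|>1).
\]
For $r=t$, its absolute value is at most $\bar\Omega(t/b)A(0)d_b$. Now use $A(0)\le2\bar A(t)$.
\end{proof}

\begin{lemma}\label{noise}
Under B1--B4, $\rms(\widehat\sigma^2-\sigma^2)\lesssim N^{-1/2}$. For $(2n^2)^{-1}\le b\le1$,
\[
\rms\{\widehat C_b(t)-C_b(t)\}\lesssim N^{-1/2}+\tau b^{-1/2},\qquad
\rms\{\widehat C_b(0)-C_b(0)\}\lesssim N^{-1/2}+\tau b^{-D/2}.
\]
\end{lemma}

\begin{proof}
By B3, for any matrix $B$ that depends only on $\X$,
\begin{equation}\label{wick}
\mathrm{Var}(\eps^TB\eps\mid\X)\le2\tr(B\Sigma B^T\Sigma).
\end{equation}
Write $S_{b,r}(y)=y^TWy$ with $W$ symmetric, and put
\[
v^2=N^{-1}+\tau^2\|K_{b,r}\|_2^2,\qquad H=\sum_{i,j}|W_{ij}|,\qquad V=\sum_{i,j,l,m}|W_{ij}\Sigma_{jl}W_{lm}|.
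\]
We have $\|K_{b,r}\|_1\le\|K\|_1$. By Plancherel's identity and \eqref{bessel}, $\|K_{b,t}\|_2^2\lesssim b^{-1}$ and $\|K_{b,0}\|_2^2\lesssim b^{-D}$. Note also that $|\tr(W\Sigma WB)|\le V\max|B_{ij}|$.

\emph{Observed errors.} Each $U_i$ has density at most $M/N$, and $|W_{ij}|\le2\tau^2|K_{b,r}(U_i-U_j)|$. Separating pairs with one and with two common indices gives
\[
\sum_{\{i,j\}\cap\{l,m\}\ne\emptyset}\E|W_{ij}W_{lm}|\lesssim n^3\tau^4N^{-2}+n^2\tau^4N^{-1}\|K_{b,r}\|_2^2\le v^2 .
\]
Terms indexed by disjoint pairs are independent. Hence $\sum W_{ij}\Sigma_{ij}$, $\sum W_{ij}$ and $H$ each have variance $\lesssim v^2$. Also $\E H\lesssim1$.

By B2, the terms of $V$ with four distinct indices have total expectation $\lesssim n^4\tau^4N^{-3}=N^{-1}$. The other terms are covered by the last display. Applying \eqref{wick} with $B=W$, we obtain
\begin{equation}\label{three}
\E V\lesssim v^2,\qquad \rms(H)\lesssim1+v,\qquad \mathrm{Var}(\eps^TW\eps)\lesssim v^2.
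\end{equation}
These bounds also hold for $W=\Id/n$ and $v=N^{-1/2}$. In that case $H=1$, $\E V=n^{-2}\sum\E|\Sigma_{jl}|\lesssim N^{-1}$, and $\E(\eps^TW\eps\mid\X)=\sigma^2$.

\emph{Residuals.} Let $P$ be the least squares projection in Step 1. In each cube, take monomials in rescaled local coordinates and divide their Gram matrix by $nh^D$. By B1, its expectation has eigenvalues bounded above and away from zero, and $nh^D$ grows as a power of $n$. Given $X_i$, the variables $|\Sigma_{ij}|$, $j\ne i$, are independent and bounded, with means $\lesssim1/N$. Apply Bernstein's inequality to the Gram entries and to these row sums. For any fixed $p$, outside a design event of probability $O(n^{-p})$,
\[
\max_{i,j}|P_{ij}|\lesssim(nh^D)^{-1},\qquad \max_i\sum_j|P_{ij}|\lesssim1,\qquad \max_i\sum_j|\Sigma_{ij}|\lesssim\frac nN\log n .
\]
Put $\gamma=N^{-2k/(2k+D)}\log n$. Since $2k>D$, we have $\gamma\lesssim N^{-1/2}$. On the good event, all entries of $\Sigma P$ and $P\Sigma P$ are $O(\gamma)$. By Taylor's theorem, the vector $\delta=(\Id-P)(\mu(X_i))_{i\le n}$ has $\max\delta_i^2\lesssim h^{2k}\lesssim\gamma$.

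Write $\widehat\eps=\eps+e$ with $e=\delta-P\eps$. Then
\[
\widehat\eps^TW\widehat\eps-\eps^TW\eps=e^TWe+2\delta^TW\eps-2\eps^TPW\eps .
\]
We bound the three terms conditionally on a good design.
\begin{itemize}
\item B3 gives $\E(e_i^4\mid\X)\lesssim\gamma^2$, so $e^TWe$ has second moment $\lesssim\gamma^2H^2$.
\item $\delta^TW\eps$ has second moment $\delta^TW\Sigma W\delta\lesssim\gamma V$.
\item $\eps^TPW\eps$ has mean $\tr(W\Sigma P)=O(\gamma H)$. By \eqref{wick}, its variance is at most $2\tr(W\Sigma WP\Sigma P)\lesssim\gamma V$.
\end{itemize}
On the bad event, the absolute difference is at most $\|W\|_{\rm op}(\|Y\|^2+\|\eps\|^2)$. Its conditional second moment is bounded by a fixed power of $n$, so this event contributes $O(N^{-1})$ when $p$ is large. With \eqref{three}, it follows that
\[
\rms\{\widehat\eps^TW\widehat\eps-\E(\eps^TW\eps)\}\lesssim v.
\]
Taking $W=\Id/n$ proves the assertion about $\widehat\sigma^2$.

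\emph{Denominator.} Lemma \ref{bias} and the variance bound for $\sum W_{ij}$ give $\rms\{S_{1,r}(\mathbf 1)-\bar A(r)\}\lesssim N^{-1/2}$. Since $\bar A(r)\ge a_0$, taking the maximum with $a_0$ does not increase this error. Both denominators are at least $a_0$, and $|\E S_{b,r}(\eps)|\lesssim1$. Hence $\rms\{\widehat C_b(r)-C_b(r)\}\lesssim v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The bound for $\widehat C_{1/\lambda}(t)$ follows from the two lemmas, since $\tau\lambda^{1/2}\ge N^{-1/2}$.

Let $\theta=C(t)$. The projection of a point $y$ onto an interval $I$ lies between $y$ and the projection of $\theta$. Its distance from $\theta$ is therefore at most $\max\{|y-\theta|,\dist(\theta,I)\}$. Step 4 visits every $I_j$, so for every $j$,
\begin{equation}\label{proj}
|\hth_\lambda-\theta|\le|I_j|+\max_{i\le j}\dist(\theta,I_i).
\end{equation}
Put $\beta_j=2\bar\Omega(t/b_j)\lesssim b_j^\kappa$ and $\widehat d_j=\widehat\sigma^2-\nu-\widehat C_{b_j}(0)$, and let
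\[
\xi_j=|\widehat C_{b_j}(t)-C_{b_j}(t)|+\beta_j|\widehat d_j-d_{b_j}|.
\]
As $b_J\ge(2n^2)^{-1}$, Lemma \ref{noise} gives $\rms(\xi_j)\lesssim\tau b_j^{-1/2}$. The half-length of $I_j$ is $\beta_j\{\widehat d_j-(\bar\nu-\nu)\}_+$, where $0\le\bar\nu-\nu\le\eta$. By Lemma \ref{bias},
\[
|I_j|\le2\beta_jd_{b_j}+2\xi_j,\qquad \dist(\theta,I_j)\le\xi_j+\beta_j\min(\eta,d_{b_j}).
\]
Insert these bounds in \eqref{proj} and sum the geometric series of bounds for $\rms(\xi_i)$, $i\le j$. Since $T$ is nonincreasing,
\[
\rms(\hth_\lambda-\theta)\lesssim\min_{j}\{\tau b_j^{-1/2}+b_j^\kappa T(1/b_j)\}+\lambda^{-\kappa}\min\{\eta,T(\lambda)\}.
\]
To bound the first minimum, let $x\ge\lambda_0$. If $x\le1/b_J$, take the first $j$ with $1/b_j\ge x$, so that $1/b_j\le\max(\lambda,2x)$. If $x>1/b_J\ge\tau^{-2}$, then $\tau x^{1/2}\ge1$, while the term $j=0$ is at most $1+M$. In both cases the minimum is $\lesssim\tau\lambda^{1/2}+\tau x^{1/2}+x^{-\kappa}T(x)$. Take the infimum over $x$.
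\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition \ref{hide}]
After a linear change of variables, $\Sigma_0=\Id$ and $\Sigma_1=\diag(1+\delta_i)$, with $\sum\delta_i^2=Z^2$. Put
\[
q=\frac p{1-p},\qquad m_i=1-q\delta_i,\qquad y_i=\frac{\sqrt{q(1+q)}\,\delta_i}{m_i}.
\]
Since $q\le\{19(1+Z^2)\}^{-1}$, we have $m_i\ge37/38$ and $\sum y_i^2<1/10$.

Consider the matrix with unit diagonal and off-diagonal entries $-\sin(\pi y_iy_j/2)$. It is positive definite, because its off-diagonal part has Frobenius norm less than one. Let $B_i$ be the signs of a centred normal vector with this covariance matrix. The classical arcsine formula gives $\E B_iB_j=-y_iy_j$ for $i\ne j$.

Let $\Gamma_i$ be gamma variables with mean 1 and second moment $\frac32(1-y_i^2)>1$, and let $B_i'$ be fair signs. Take these variables independent of each other and of $(B_i)$. Define $Q$ as the law of
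\[
\xi_i=B_i'\{m_i(1+B_i)\Gamma_i\}^{1/2},\qquad i=1,\ldots,n.
\]
Monomials with an odd exponent have mean zero under both components of the mixture. The other moments of $Q$ are
\[
\E\xi_i^2=m_i,\qquad \E\xi_i^2\xi_j^2=m_im_j(1-y_iy_j)\quad(i\ne j),\qquad \E\xi_i^4=3m_i^2(1-y_i^2).
\]
For all $i,j$, including $i=j$, we have $m_im_j(1-y_iy_j)=1-q(\delta_i+\delta_j+\delta_i\delta_j)$. Consequently,
\[
(1-p)m_i+p(1+\delta_i)=1,\qquad (1-p)m_im_j(1-y_iy_j)+p(1+\delta_i)(1+\delta_j)=1.
\]
The corresponding moments of the mixture are thus 1, 1 and 3, as required.
\end{proof}

From now on $\mu=0$ and $f=1$. Consider two specifications $(C_0,\nu_0)$ and $(C_1,\nu_1)$, with matrices $\Sigma_0\succ0$ and $\Sigma_1$. Let $Z$ be as in \eqref{Z} and $\Delta=|C_1(t)-C_0(t)|$. For an estimator $\hth$, let $r_0$ and $r_1$ be its root mean squared errors under the two normal models. Let $\bar r_0$ be its largest root mean squared error over error laws that satisfy B3 with specification $(C_0,\nu_0)$. The next lemma gives constrained risk inequalities in the style of \cite{BL}. The second one is standard.

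\begin{lemma}\label{two}
If $z\ge1$ and $\E Z^2\le z^2$, then
\begin{equation}\label{poly}
\Delta\le4r_1+30z\,\bar r_0 .
\end{equation}
If also $\Sigma_1\succeq\Sigma_0/2$, then
\begin{equation}\label{expo}
\Delta\le4r_1+2e^{z^2}r_0 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $r_1<\Delta/4$. Let $P_0,P_1$ be the laws of the data in the normal models, and let $\mathcal E=\{|\hth-C_0(t)|\ge\Delta/2\}$. Chebyshev's inequality gives $P_1(\mathcal E)\ge3/4$.

The design event $\{Z\le2z\}$ has probability at least $3/4$. On it, draw the errors from the mixture in Proposition \ref{hide} with $p=1/(100z^2)$, choosing the diagonalization measurably in $\X$. Off it, draw them from $\mathcal N(0,\Sigma_0)$. This law satisfies B3 with specification $(C_0,\nu_0)$, and it gives $\mathcal E$ probability at least $p/2$. Thus $\bar r_0^2\ge\Delta^2/(800z^2)$, which proves \eqref{poly}.

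For \eqref{expo}, the inequality $\delta-\log(1+\delta)\le\delta^2$ for $\delta\ge-1/2$ gives $\mathrm{KL}(P_1,P_0)\le z^2/2$. By data processing,
\[
\mathrm{KL}(P_1,P_0)\ge\tfrac34\log\{1/P_0(\mathcal E)\}-\log2.
\]
Hence $P_0(\mathcal E)\ge e^{-2z^2}$ and $r_0\ge e^{-z^2}\Delta/2$.
\end{proof}

\begin{lemma}\label{pairs}
Let $\bar\nu\ge1/M$. There are constants $c_1,c_2,c_3>0$ with the following property. For each $x\ge1$ there are isotropic correlation functions $\rho_x^-$, $\rho_x^+$ and $\rho_x$ such that, for $0<a\le c_1$, the pairs
\begin{align*}
\text{\rm I:}\quad &(C_0,\nu_0)=(a\rho_x^-,\bar\nu), &&(C_1,\nu_1)=(a\rho_x^+,\bar\nu),\\
\text{\rm II:}\quad &(C_0,\nu_0)=(0,\bar\nu), &&(C_1,\nu_1)=(a\rho_x,\bar\nu-a)\qquad(\text{if }a\le\eta/2)
\end{align*}
both satisfy
\[
\Sigma_1\succeq\Sigma_0/2,\qquad \Delta\ge c_2ax^{-\kappa},\qquad \rms(Z)\le c_3a\tau^{-1}x^{-D/2}.
\]
These specifications are allowed in $\mathcal P(T)$ whenever $a\le T(x)$.
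\end{lemma}

\begin{proof}
Let $\varphi$ be a smooth radial probability density supported in $1/2\le\|\omega\|\le1$, and put $\varphi_x(\omega)=x^{-D}\varphi(\omega/x)$. By \eqref{bessel}, the function $\ell_x(\omega)=x^\kappa\Omega(t\|\omega\|)$ is bounded on the support of $\varphi_x$, uniformly in $x$. Let $\bar\ell_x$ and $v_x$ be its mean and variance under $\varphi_x$.

The variance is continuous in $x$, and it is positive because $\Omega$ is analytic and nonconstant. By \eqref{bessel} and the Riemann--Lebesgue lemma, it tends to $\frac12c_D^2\int(t\|\omega\|)^{-2\kappa}\varphi(\omega)\,d\omega>0$. Hence $\inf_{x\ge1}v_x>0$.

Choose $c>0$ so that $c|\ell_x-\bar\ell_x|\le1/3$ on the support for all $x\ge1$. Let $\rho_x^\pm$ have spectral density $\varphi_x\{1\pm c(\ell_x-\bar\ell_x)\}$. Then $\rho_x^\pm(0)=1$ and
\[
\rho_x^+(t)-\rho_x^-(t)=2cx^{-\kappa}v_x .
\]
Let $\rho_x$ be whichever of the two has the larger absolute value at $t$. This gives the bound on $\Delta$.

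Multiplying a spectral density by $\Omega(t\|\omega\|)$ convolves the covariance with a probability measure. Therefore $\|\rho_x^\pm\|_1\lesssim x^{-D}(1+x^\kappa)\lesssim1$, and B2 holds for small $c_1$. Each nonzero spectral measure has mass $a$ and is supported in $\|\omega\|\le x$, which gives the tail bound.

The relation $\Sigma_1\succeq\Sigma_0/2$ follows from the ratio of spectral densities in pair I, and from $a\le\bar\nu/2$ in pair II. In both pairs $\Sigma_0\succeq\bar\nu\,\Id$, and $\Sigma_1-\Sigma_0$ has zero diagonal. By Plancherel's identity,
\[
\E Z^2\le\bar\nu^{-2}n^2N^{-1}\int(C_1-C_0)^2(\|u\|)\,du\lesssim\tau^{-2}a^2x^{-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The term $N^{-1/2}$.} Let $C_0$ have spectral density $c\varphi_{x_*}$, where $x_*=\min(1,1/t)$ and $c$ is small. Put $C_1=(1+N^{-1/2})C_0$, and take both nuggets equal to $\bar\nu$. Both specifications are allowed in every $\mathcal P(T)$, and $\Delta\ge c\cos(1)N^{-1/2}$. If $\gamma_i$ are the eigenvalues of $\Gamma=\Sigma_0-\bar\nu\,\Id$, then
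\[
Z^2=N^{-1}\sum_i\{\gamma_i/(\gamma_i+\bar\nu)\}^2 .
\]
Put $m=\lceil e^2\sqrt D\,N^{1/D}\rceil$. Let $\mathcal V\subset\mathbb C^n$ consist of the evaluations at $U_1,\ldots,U_n$ of polynomials of degree less than $m$. Its dimension is at most $m^D\lesssim N$. For $\|\omega\|\le1$, Taylor's theorem approximates $(e^{i\omega^TU_j})_{j\le n}$ by an element of $\mathcal V$, with error at most $(\sqrt DN^{1/D})^m/m!\le e^{-m}$ in each coordinate.

The compression of $\Gamma$ to $\mathcal V^\perp$ therefore has trace at most $Mne^{-2m}\lesssim1$. By Ky Fan's principle, the same bound holds for the sum of all but the largest $\dim\mathcal V$ eigenvalues. Thus $Z^2\lesssim1$, and \eqref{expo} gives $R^G(\hth,T)\gtrsim N^{-1/2}$.

\emph{The term $\psi(T)$.} We may now assume that $\psi(T)\ge2N^{-1/2}$. Choose $x\ge\lambda_0$ with $\tau x^{1/2}=\psi(T)/2$. The definition of $\psi$ gives $x^{-\kappa}T(x)\ge\tau x^{1/2}$, that is, $T(x)\ge\tau x^{D/2}$. Put $c_4=\min(1/2,c_1/M)$, and use pair I with $a=c_4\tau x^{D/2}$. Then $\E Z^2\lesssim1$ and $\Delta\gtrsim\psi(T)$. By \eqref{expo}, $R^G(\hth,T)\gtrsim\psi(T)$.

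\emph{The choice of $\lambda$.} Let $R_*=R(\hth,0)$ be the risk for $T\equiv0$. For all $T$ we have $N^{-1/2}\lesssim R_*\le R(\hth,T)$. Fix a constant $c_5\ge60c_3/c_2$ so large that $c_5R_*\ge N^{-1/2}$ for every estimator. Define $\lambda\in[\lambda_0,\tau^{-2}]$ by
\[
\tau\lambda^{1/2}=\min(1,c_5R_*).
\]
This choice does not involve $T$, and it gives $\tau\lambda^{1/2}\lesssim R(\hth,T)$.

If $c_5R_*>1$, the proof is complete, since $\Psi_\lambda(T)\lesssim1$. Otherwise, use pair II with $x=\lambda$ and $a=c_4\min\{\eta,T(\lambda)\}$, which we may assume is positive. Here $\bar r_0\le R_*=\tau\lambda^{1/2}/c_5$. Applying \eqref{poly} with $z=1+c_3a\tau^{-1}\lambda^{-D/2}$ yields
\[
c_2a\lambda^{-\kappa}\le4R(\hth,T)+30R_*+\frac{30c_3}{c_5}\,a\lambda^{-\kappa}\le34R(\hth,T)+\frac{c_2}2\,a\lambda^{-\kappa}.
\]
Hence $\lambda^{-\kappa}\min\{\eta,T(\lambda)\}\lesssim R(\hth,T)$. All three terms of $\Psi_\lambda(T)$ are now bounded, and Theorem \ref{upper} gives the comparison with $\hth_\lambda$.
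\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Put $\lambda=x_{s_2}$, so that $\lambda^{-s_2}=\tau\lambda^{D/2}$. Statement (c) says that $\eta=O(\lambda^{-s_2})$. It implies $\lambda^{-\kappa}\eta=O(\tau\lambda^{1/2})$, and $\tau\lambda^{1/2}\lesssim\psi(T_s)$ for all $s\le s_2$. Thus Theorem \ref{upper} gives (a), and (a) implies (b).

Suppose that (b) holds and that $\eta\lambda^{s_2}\to\infty$ along a subsequence. Fix $y,B\ge1$. Put $x=B\lambda$ and $a=y\tau x^{D/2}=yB^{D/2}\lambda^{-s_2}$, and define $s$ by $x^{-s}=a$. Then $s\le s_2$ and $s\to s_2$. Far along the subsequence, $s\ge s_1$ and $a\le\min(c_1,\eta/2)$.

Since $x_s=y^{2/(2s+D)}x$, statement (b) and \eqref{psis} give, for pair II,
\[
r_1\le c\,y^{1/(2s_1+D)}\tau x^{1/2},\qquad r_0\le c\,B^{-1/2}\tau x^{1/2},
\]
where $c$ does not depend on $y$ or $B$. Dividing \eqref{expo} by $\tau x^{1/2}$, we get
\[
c_2y\le4c\,y^{1/(2s_1+D)}+2c\,e^{(1+c_3y)^2}B^{-1/2}.
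\]
As $2s_1+D>1$, this fails if we choose first $y$ and then $B$ large. Hence (b) implies (c).

For the last assertion, use pair II with
\[
y=c'\sqrt{\log n},\qquad x=(y\tau)^{-2/(2s_1+D)},\qquad a=x^{-s_1}=y\tau x^{D/2}.
\]
Then $\Delta\ge c_2(y\tau)^{1-1/(2s_1+D)}$, which exceeds $\psi(T_{s_2})$ by a fixed power of $n$. For small $c'$, it follows that $e^{(1+c_3y)^2}r_0=o(\Delta)$. By \eqref{expo}, $r_1\ge\Delta/5$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonugget}]
Here $C_0$ is the Mat\'ern covariance of Section \ref{sec:app}, and we may assume that $R_0=R_0(\hth)$ is finite. Let $\zeta\ge0$ be smooth, radial and positive definite, with support in the open unit ball and $\zeta(0)=1$. A normalized self-convolution of a radial bump has these properties.

\emph{The perturbation.} For $x\ge\max(1,2/t)$, put
\[
\phi_x(u)=x^{D-1}\int\zeta\{x(u-t\vartheta)\}\,d\vartheta .
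\]
This radial function vanishes unless $|\|u\|-t|\le1/x$. A spherical cap of radius of order $1/x$ has measure of order $x^{1-D}$. Hence $\phi_x\asymp1$ on $\|u\|=t$, its derivatives of order $j\le2$ are $O(x^j)$, and $\|\phi_x\|_1+\|\phi_x\|_2^2\lesssim1/x$. The rapid decay of $\widehat\zeta$ gives
\[
|\widehat\phi_x(\omega)|=x^{-1}|\widehat\zeta(\omega/x)\,\Omega(t\|\omega\|)|
\lesssim x^{-1}\Big(\frac x{1+\|\omega\|}\Big)^{s+\kappa+1}(1+\|\omega\|)^{-\kappa}
=\frac{x^{s+\kappa}}{(1+\|\omega\|)^{D+s}} .
\]
If $0<a\le c_6x^{-s-\kappa}$ with $c_6$ small, the spectral density of $C_1=C_0+a\phi_x$ lies between $1/2$ and $3/2$ times that of $C_0$. For small $c_0$, both covariances are then allowed in $\mathcal P(T_s)$.

\emph{A lower bound for $\Sigma_0$.} The function $\sum_{l\ge0}2^{-ls}\zeta(2^lu)$ has Fourier transform
\[
\sum_{l\ge0}2^{-l(s+D)}\widehat\zeta(2^{-l}\omega)\lesssim(1+\|\omega\|)^{-D-s}.
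\]
Therefore $\Sigma_0\succeq c\sum_l2^{-ls}B_l$, where $B_l=[\zeta\{2^l(U_i-U_j)\}]_{i,j}\succeq0$.

Let $\delta_i$ be the distance from $U_i$ to its nearest neighbour. If $\delta_i\ge2^{-l}$, then the $i$th row of $B_l$ is the $i$th unit vector. It follows that $B_l\succeq\diag(1\{\delta_i\ge2^{-l}\})$. Summing over $l$ gives $\Sigma_0\succeq c\diag(1/\pi_i)$, with $\pi_i=\min(1,\delta_i)^{-s}$. Thus
\[
Z^2\lesssim a^2\sum_{i\ne j}\pi_i\pi_j\,\phi_x(U_i-U_j)^2 .
\]
In a nonzero term we have $\|U_i-U_j\|\ge t/2$, and so
\[
\pi_i\lesssim1+\sum_{l\ne i,j}\|U_l-U_i\|^{-s}\,1\{\|U_l-U_i\|<t/4\},
\]
with the same bound for $\pi_j$. Given $U_i$ and $U_j$, each summand has mean $O(1/n)$, because $s<D$ and $N=n$. The two balls are disjoint, so the terms with equal indices vanish in the product of the sums. The remaining terms have independent factors. Hence $\E(\pi_i\pi_j\mid U_i,U_j)\lesssim1$ and $\E Z^2\lesssim a^2n/x$.

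\emph{Conclusion.} By \eqref{poly},
\[
a\lesssim r_1+R_0+a(n/x)^{1/2}R_0 .
\]
Take $x=c_7(1+nR_0^2)$, with $c_7$ large enough to absorb the last term. Then $\max(r_1,R_0)\gtrsim a$. The choice $a=c_6x^{-s-\kappa}$ proves \eqref{nn1}. Since $R_0\le R(\hth,T_s)$, it follows that
\[
R(\hth,T_s)\gtrsim n^{-(s+\kappa)/(2s+D)}\asymp\psi(T_s),
\]
and Theorem \ref{upper} shows that $\hth_{\lambda_0}$ attains this rate.

If $s=1$ and $D\in\{2,3\}$, then $s+\kappa\le2$, so we may take $a=c_6x^{-2}$. For small $c_0$ and $c_6$, the first two derivatives of $C_0$ and $C_1$ are bounded by $M$. This proves \eqref{nn2}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HFH} Hall P, Fisher NI, Hoffmann B. On the nonparametric estimation of covariance functions. \emph{Ann Statist.} 1994;22:2115--2134.
\bibitem{HP} Hall P, Patil P. Properties of nonparametric estimators of autocovariance for stationary random fields. \emph{Probab Theory Related Fields.} 1994;99:399--424.
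\bibitem{CLW} Choi I, Li B, Wang X. Nonparametric estimation of spatial and space-time covariance function. \emph{J Agric Biol Environ Stat.} 2013;18:611--630.
\bibitem{WG} Wang Y, Ghosh SK. Nonparametric estimation of isotropic covariance function. arXiv:2604.22320.
\bibitem{BO} Bilchouris A, Olenko A. On nonparametric estimation of covariograms. arXiv:2408.01628.
\bibitem{GKP} Golovkine S, Klutchnikoff N, Patilea V. Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.
\bibitem{LK} Liu S, Kong X. Nonparametric regression and error covariance function estimation -- beyond short-range dependence. arXiv:2504.19071.
\bibitem{Lep} Lepski OV. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab Appl.} 1990;35:454--466.
\bibitem{BL} Brown LD, Low MG. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann Statist.} 1996;24:2524--2535.
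\bibitem{KL} Kang YG, Low MG. Estimating monotone functions. \emph{Statist Probab Lett.} 2002;56:361--367.
\bibitem{CLX} Cai TT, Low MG, Xia Y. Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann Statist.} 2013;41:722--750.
\bibitem{CL} Cai TT, Low MG. A framework for estimation of convex functions. \emph{Statist Sinica.} 2015;25:423--456.
\bibitem{CEGN} Carpentier A, Eisert J, Gross D, Nickl R. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. arXiv:1504.03234.
\bibitem{Sch} Schoenberg IJ. Metric spaces and completely monotone functions. \emph{Ann of Math.} 1938;39:811--841.
\bibitem{PR} Politis DN, Romano JP. Multivariate density estimation with general flat-top kernels of infinite order. \emph{J Multivariate Anal.} 1999;68:1--25.
\bibitem{GN} Goldenshluger A, Nemirovski A. On spatially adaptive estimation of nonparametric regression. \emph{Math Methods Statist.} 1997;6:135--170.
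\bibitem{BGP} Benjamini I, Gurel-Gurevich O, Peled R. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\end{thebibliography}

\end{document}
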